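# Approximating the Entropy of Large Alphabets by Waiting for Repeats

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be an unknown distribution on $q$ symbols, with effective alphabet size $q_{ef}$. Brautbar and Samorodnitsky proved that for $\alpha\le\frac12$ the entropy of $P$ can be approximated within factor $\alpha$ from $\widetilde O(\exp\{\alpha^{1/4}\log^{3/4}q\,\log^{1/4}q_{ef}\})$ samples, by a procedure that does not know $q_{ef}$.

We give a one-page proof of their theorem. It uses the power series of the logarithm, Markov's inequality and Hoeffding's inequality. The procedure keeps a lower and an upper bound on the entropy and stops when their ratio reaches $\alpha$, so $q_{ef}$ is never estimated. The same proof covers every $\alpha<1$, and lowers the exponent to $\min\{\alpha\log q,\ \sqrt{\log q\log q_{ef}/(1-\alpha)}\}$.

We also give a separate short proof of their main technical theorem, on the threshold estimator.

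## 1 Introduction

### 1.1 Background

**Entropy and its moments**

Let $P=\{p_a\}$ be a discrete distribution, let $X$ be drawn from $P$, and put $Y=\log\frac1{p_X}$. The entropy of $P$ is $H=\mathbf E\,Y$, and its $k$-th entropy moment is $H_k=\mathbf E\,Y^k$. Logarithms are natural, and sums over $a$ run over the support of $P$.

**Definition 1.1 ([5]):** For $k\ge2$, the $k$-th effective alphabet size of $P$ is $q_{ef}^{(k)}=\exp\{(H_k/H)^{1/(k-1)}\}$. We write $q_{ef}=q_{ef}^{(2)}=e^{H_2/H}$. ∎

These numbers are the same as those obtained in [5] with base 2.

**The setting**

A procedure is told the alphabet size $q$ and a number $0<\alpha<1$, and reads independent samples from $P$. Its output $\hat H$ is an *$\alpha$-approximation* if
$$\hat H\le H\le\frac1\alpha\hat H .$$
As in [5], the entropy is assumed to be at least one bit, so $H\ge\log2>\frac12$. For $q=2$ this determines $H$, and so we take $q\ge3$. The notations $\widetilde O$ and $\widetilde\Omega$ suppress powers of $\log q$.

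### 1.2 Approximation of entropy

We group the relevant results by what is known in advance about $P$.

1. *The alphabet size is known, and the cost is measured in the worst case.* Batu, Dasgupta, Kumar and Rubinfeld [4] obtain essentially an $\alpha$-approximation from $\widetilde O(q^\alpha)$ samples. Valiant [14] showed that this exponent is best possible.

2. *An entropy moment is bounded.* Brautbar and Samorodnitsky [5, theorem 2.3] showed that for $\alpha\le\frac12$ the threshold estimator of [4] works with $q_{ef}$ in place of $q$. They deduced the same for the empirical entropy. Cohen, Kontorovich, Koolyk and Wolfer [7] give a short analysis of the empirical entropy under a moment bound. With these results, one needs prior knowledge of the moments to tell whether a sample is large enough.

3. *Only the alphabet size is known, and the cost adapts to $P$.* This is the main result of [5], where it appears as theorem 1.13 and corollary 1.14. Their procedure finds out from the data how much of the sample it needs.

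   **Theorem 1.2 ([5]):** *Let $0<\beta<\alpha\le\frac12$. An efficient procedure that knows only $\alpha,\beta,q$ finds an $\alpha$-approximation with high probability from a sample of size*
   $$n\ge\widetilde\Omega\left(q^\beta+q_{ef}^{\alpha/\beta^3}\right).$$
   *An efficient procedure that knows only $\alpha,q$ does so from a sample of size*
   $$n\ge\widetilde\Omega\left(\exp\left\{\alpha^{1/4}\log^{3/4}q\,\log^{1/4}q_{ef}\right\}\right).$$

### 1.3 Our results

We prove the following stronger form of theorem 1.2.

**Theorem 1.3:** *Let $0<\alpha<1$, and set*
$$K=\left\lceil\frac{12\log q}{1-\alpha}\right\rceil,\qquad L=\min\left\{\alpha\log q,\ \sqrt{\frac{\log q\,\log q_{ef}}{1-\alpha}}\right\}.$$
*There is a sequential procedure, knowing only $\alpha$ and $q$, which with probability at least $1-q^{-12}$ stops within $4K^6e^L$ samples and returns an $\alpha$-approximation. It performs $O(1)$ operations per sample.*

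**Proof of theorem 1.2 from theorem 1.3:** Write $\ell=\log q$ and $\lambda=\log q_{ef}$. For $\alpha\le\frac12$ we have $K=O(\log q)$, and
$$L^4\ \le\ (\alpha\ell)^2\cdot\frac{\ell\lambda}{1-\alpha}\ \le\ \alpha\ell^3\lambda\ =\ (\beta\ell)^3\cdot\frac{\alpha\lambda}{\beta^3}.$$
Hence $L\le\alpha^{1/4}\ell^{3/4}\lambda^{1/4}\le\max\{\beta\ell,\ \alpha\lambda/\beta^3\}$. Both claims follow by running the procedure on the given sample, and returning $0$ if the sample runs out. ∎

The hidden factor is $O(\log^6q)$, uniformly in $\alpha$ and $\beta$. We have not tried to reduce this power.

**Example 1.4:** Let $\alpha=\frac12$ and let $q_{ef}$ be polylogarithmic in $q$, as for the truncated geometric distributions considered in [5]. Theorem 1.2 asks for $\exp\{O(\log^{3/4}q\,(\log\log q)^{1/4})\}$ samples. Theorem 1.3 asks for $\exp\{O(\sqrt{\log q\log\log q})\}$. ∎

**Methods and their sources.** We expand the entropy in a series of expected missing masses, as do Zhang [15] and Chao, Wang and Jost [6]. Lyu and Huang [8] recently used this series for additive estimation in small memory. We estimate its terms by waiting for a sampled symbol to return, which amounts to truncating the unbiased estimator of Montgomery-Smith and Schürmann [12]. Related estimators appear in [1, 2].

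Charging the rare symbols at most about $\log q$ per unit of mass is an idea of [4]. Stopping when two confidence bounds reach a prescribed ratio is standard in adaptive sampling (see, for example, [11]). Our contribution is to combine these devices and to bound the stopping time in terms of $q_{ef}$.

### 1.4 Discussion

The proof in [5] first estimates $H$ and $H_2$ crudely, derives a bound on $q_{ef}$, and then runs the threshold estimator with that bound. It therefore needs three ingredients:

- an analysis of the threshold estimator (their theorem 2.3, resting on two propositions and five lemmas);
- a second such analysis for $H_2$ (their theorem 4.1);
- extremal bounds on the effective alphabet sizes (their propositions 2.8 and 4.2).

The report defers the proofs of theorem 4.1 and proposition 4.2 to a full version.

None of these ingredients is needed if one estimates the *error* in place of $q_{ef}$. The error is controlled by the fraction of symbols that have not yet returned, and this fraction can be observed directly. The effective alphabet size then enters only the analysis, through one application of Markov's inequality.

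Section 2 contains the whole proof of theorem 1.3. Section 3 and the Appendix reprove theorem 2.3 of [5], which is of interest in itself. They are not used in section 2.

## 2 Sequential entropy approximation

This section proves theorem 1.3. We first enclose $H$ in a sequence of deterministic intervals, and then estimate their endpoints.

**Definition 2.1:** For $j\ge1$, let $M_j=\sum_ap_a(1-p_a)^j$. This is the probability that a symbol drawn from $P$ does not reappear in the next $j$ draws. ∎

Put $\ell=\log q$, $\gamma=1-\alpha$, $\epsilon=1/K$ and $Q=Kq$. For $1\le m\le Q$ define
$$A_m=\sum_{j=1}^m\frac{M_j}{j},\qquad B_m=M_m\log\frac Qm,\qquad U_m=A_m+B_m+\epsilon .$$

**Proposition 2.2:**

1. *$A_m\le H\le U_m$ for every $1\le m\le Q$.*
2. *$A_m\ge\alpha U_m+4\epsilon$ for $m=\min\{Q,\lceil3Ke^L\rceil\}$.*

**Proof:** *The first claim.* The series $\log\frac1p=\sum_{j\ge1}(1-p)^j/j$ gives $H=\sum_{j\ge1}M_j/j$. Since $M_j$ is nonincreasing, the terms with $m<j\le Q$ add up to at most $B_m$. Since $\sum_jM_j=\sum_a(1-p_a)\le q$, the terms with $j>Q$ add up to at most $q/Q=\epsilon$.

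*The second claim.* It suffices to show that
$$B_m\le\frac{\gamma U_m}{\ell}\,(\ell-1)+\epsilon. \tag{1}$$
Indeed, $U_m\ge H\ge\frac12$ and $\gamma/\ell\ge12\epsilon$, so (1) gives
$$A_m-\alpha U_m=\gamma U_m-B_m-\epsilon\ \ge\ \frac{\gamma U_m}{\ell}-2\epsilon\ \ge\ 4\epsilon .$$

If $m=Q$, then $B_m=0$ and (1) holds because $\ell>1$. Otherwise $m\ge3Ke^L$, so $0<\log\frac Qm\le\ell-L-1$. We consider the two possible values of $L$.

- Let $L=\alpha\ell$. Then $\log\frac Qm\le\gamma\ell-1\le\gamma(\ell-1)$. Monotonicity gives $A_m\ge M_m\log m$, so $U_m\ge M_m\log Q$ and $M_m\le U_m/\ell$. Multiplying these bounds on $\log\frac Qm$ and $M_m$ gives (1).

- Let $L^2=\ell H_2/(\gamma H)$. By Markov's inequality for $Y^2$, the symbols with $p_a<e^{-L}$ have total mass at most $H_2/L^2=\gamma H/\ell$. Every other symbol has $(1-p_a)^m\le e^{-3K}$. Hence $M_m\le\gamma U_m/\ell+e^{-3K}$. Now (1) follows from $\log\frac Qm\le\ell-1$ and $\ell e^{-3K}\le Ke^{-3K}\le\epsilon$. ∎

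**The procedure**

Write the samples, row by row, into a table with $K^5$ columns and rows numbered $0,1,2,\dots$. After completing row $m\ge1$, do the following.

1. Let $\hat M_m$ be the fraction of columns whose entry in row $0$ has not reappeared in rows $1,\dots,m$ of that column.
2. Compute $\hat A_m$ and $\hat U_m$ by the formulas for $A_m$ and $U_m$, with $\hat M_j$ in place of $M_j$.
3. Stop and return $\hat H=\hat A_m-\epsilon$ if $m=Q$ or if
$$\hat A_m-\epsilon\ \ge\ \alpha\,(\hat U_m+\epsilon). \tag{2}$$

The procedure uses only $\alpha$ and $q$. It makes at most one comparison of symbols per sample, and $O(1)$ numerical operations per row.

**Proof of theorem 1.3**

Since $K\ge12$ and $\ell\le K/12$, we have $1+\log Q=1+\log K+\ell\le K$.

Imagine that the table is filled down to row $Q$. Each $\hat M_j$ is an average of $s=K^5$ independent indicators with mean $M_j$. For such an average, Hoeffding's inequality [9] states that $\Pr(|\hat M_j-M_j|>x)\le2e^{-2sx^2}$. Therefore
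$$|\hat M_j-M_j|\le K^{-2}\qquad\text{for all }j\le Q,$$
except with probability $2Qe^{-2K}\le e^{-K}\le q^{-12}$. Assume that these inequalities hold.

In both $A_m$ and $U_m$, the coefficients of the $M_j$ are nonnegative and sum to at most $1+\log Q\le K$. Thus $|\hat A_m-A_m|\le\epsilon$ and $|\hat U_m-U_m|\le\epsilon$ for all $m\le Q$.

For the value of $m$ in the second claim of proposition 2.2,
$$\hat A_m-\epsilon\ \ge\ A_m-2\epsilon\ \ge\ \alpha U_m+2\epsilon\ \ge\ \alpha(\hat U_m+\epsilon).$$
So the procedure stops at this row or earlier, and (2) holds when it stops. It has then read at most $K^5(3Ke^L+2)\le4K^6e^L$ samples.

At the row $m$ where it stops, the first claim of the proposition and (2) give
$$\hat H\ \le\ A_m\ \le\ H\ \le\ U_m\ \le\ \hat U_m+\epsilon\ \le\ \frac1\alpha\hat H .\qquad∎$$

**Remark 2.3:** The same procedure adapts to the higher effective alphabet sizes. Applying Markov's inequality to $Y^k$ shows that, for any $k\ge2$, the square root in theorem 1.3 may be replaced by $\big(\log q\cdot\log^{k-1}q_{ef}^{(k)}/(1-\alpha)\big)^{1/k}$. Indeed, this value of $L$ satisfies $H_k/L^k=\gamma H/\ell$, which is all the proof uses. ∎

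## 3 The threshold estimator

Here the alphabet may be countably infinite. Fix $\alpha>0$ and an integer $k\ge2$ with $H_k<\infty$. Put $q_e=q_{ef}^{(k)}$, $t=q_e^{-\alpha}$ and $T=\log\frac1t$. If $\hat p$ is the empirical distribution of $n$ samples, the estimator of [4, 5] is
$$\hat H_t=\sum_a\phi(\hat p_a),\qquad\text{where}\quad\phi(x)=x\log\frac1{\max\{x,t\}} .$$
Set $\theta=\frac{k-1}k$. Let $\rho=\alpha$ if $\alpha\le\theta$, and let $\rho=1-\frac1k(\theta/\alpha)^{k-1}$ if $\alpha\ge\theta$.

**Theorem 3.1:** *Let $n\ge1/t$, $z>0$ and $\Delta=(2+z)/\sqrt{nt}$. With probability at least $1-2e^{-z^2}$,*
$$\rho H-\Delta\ \le\ \hat H_t\ \le\ H+\Delta .$$

Following [5], we pass through the deterministic quantity $F=\sum_a\phi(p_a)=\mathbf E\min\{Y,T\}$. The theorem is the conjunction of the next two propositions, whose proofs are in the Appendix.

**Proposition 3.2:** *$\rho H\le F\le H$.*

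**Proposition 3.3:** *If $n\ge1/t$, then $|\hat H_t-F|\le\Delta$ with probability at least $1-2e^{-z^2}$.*

**Recovering theorem 2.3 of [5]**

Let $0<\delta\le\frac12$ and $\eta=\delta/\log q_e$. Jensen's inequality gives $\log q_e\ge H>\frac12$, so $\eta<1$ and $T>\alpha/2$. Take $z=\sqrt T$ and $n\ge C\delta^{-2}q_e^\alpha\log^3q_e^\alpha$. Then
$$\Delta\le\frac{\eta}{\alpha\sqrt C}\left(1+\frac2{\sqrt T}\right).$$
Since $\rho\ge\min\{\alpha,\frac12\}$, a constant $C$ depending only on $\alpha$ ensures that $n\ge1/t$ and $\Delta\le\eta\rho H/2$. With probability at least $1-2t$ we obtain
$$\frac{\hat H_t}{1+\eta}\ \le\ H\ \le\ (1+\eta)\,\frac{\hat H_t}{\rho}.$$
The correction $1+\eta$ is the one specified in [5, remark 2.4], and the concentration estimates of [5] likewise allow failure probability $O(t)$.

It remains to compare $1/\rho$ with the three factors stated there.

1. For $\alpha<\theta$ we have $1/\rho=1/\alpha$.
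2. For $\alpha\ge1$, the bound $\theta^{k-1}\le\frac12$ gives $1/\rho\le1+\frac1{2k\alpha^{k-1}-1}\le1+\frac1{(2k-1)\alpha^{k-1}}$.
3. On $[\theta,1]$, $\rho$ is a positive concave function of $\alpha$, so $1/\rho$ is convex. It therefore lies below the segment from $(\theta,\frac k{k-1})$ to $(1,\frac{2k}{2k-1})$. That is, $1/\rho\le\frac{k(3k-2-k\alpha)}{2k^2-3k+1}$.

## References

[1] J. Acharya, S. Bhadane, P. Indyk, and Z. Sun. Estimating entropy of distributions in constant space. In *Advances in Neural Information Processing Systems 32*, 2019.

[2] M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. In *Advances in Neural Information Processing Systems 35*, 2022.

[3] A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures and Algorithms*, 19:163–193, 2001.

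[4] T. Batu, S. Dasgupta, R. Kumar, and R. Rubinfeld. The complexity of approximating the entropy. *SIAM Journal on Computing*, 35(1):132–150, 2005. Preliminary version in STOC 2002.

[5] M. Brautbar and A. Samorodnitsky. Approximating the entropy of large alphabets. *Electronic Colloquium on Computational Complexity*, Report 84, 2005. Conference version: Approximating entropy from sublinear samples, SODA 2007. Our citations refer to the report.

[6] A. Chao, Y. T. Wang, and L. Jost. Entropy and the species accumulation curve: a novel entropy estimator via discovery rates of new species. *Methods in Ecology and Evolution*, 4(11):1091–1100, 2013.

[7] D. Cohen, A. Kontorovich, A. Koolyk, and G. Wolfer. Dimension-free empirical entropy estimation. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2105.07408.

[8] Z. Lyu and Z. Huang. Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.

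[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[11] V. Mnih, Cs. Szepesvári, and J.-Y. Audibert. Empirical Bernstein stopping. In *Proceedings of the 25th International Conference on Machine Learning*, 2008.

[12] S. Montgomery-Smith and T. Schürmann. Unbiased estimators for entropy and class number. arXiv:1410.5002, 2014.

[13] L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15(6):1191–1253, 2003.

[14] P. Valiant. Testing symmetric properties of distributions. In *Proceedings of the 40th ACM Symposium on Theory of Computing*, 2008.

[15] Z. Zhang. Entropy estimation in Turing's perspective. *Neural Computation*, 24(5):1368–1389, 2012.

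## 4 Appendix

### 4.1 Proof of proposition 3.2

This bound is due to [5], where it is found by solving a minimization problem. We derive it from a pointwise inequality.

Clearly $F\le H$. For $y\ge T$, apply the inequality of arithmetic and geometric means to $y-T$ and $k-1$ copies of $T/(k-1)$. It gives
$$y-T\ \le\ \frac1k\left(\frac\theta T\right)^{k-1}y^k .$$
Since $T^{k-1}=\alpha^{k-1}H_k/H$, it follows that
$$H-F=\mathbf E\max\{Y-T,0\}\le\frac1k\left(\frac\theta\alpha\right)^{k-1}H .$$
This settles the case $\alpha\ge\theta$. In particular, $F\ge\theta H$ when $\alpha=\theta$.

For $\alpha<\theta$, take expectations in $\min\{Y,\alpha\log q_e\}\ge\frac\alpha\theta\min\{Y,\theta\log q_e\}$ to get $F\ge\alpha H$. ∎

### 4.2 Proof of proposition 3.3

We adapt two standard arguments for the empirical entropy: the bias bound of [13] and the concentration bound of [3].

*The bias.* The function $\phi(x)=\min\{x\log\frac1x,\ xT\}$ is concave, so $\mathbf E\hat H_t\le F$.

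For the other direction, put $u_a=\max\{\hat p_a,t\}$, $v_a=\max\{p_a,t\}$ and $d_a=|\hat p_a-p_a|$. Then $\log(u_a/v_a)\le d_a/v_a$, $\mathbf E\,d_a^2\le p_a/n$, and $v_a\ge\max\{\sqrt{p_at},\,t\}$. Using $\mathbf E\hat p_a=p_a$, we get
$$F-\mathbf E\hat H_t=\sum_a\mathbf E\left[\hat p_a\log\frac{u_a}{v_a}\right]\le\sum_a\frac{\mathbf E\,[p_ad_a+d_a^2]}{v_a}\le\sum_a\left(\frac{p_a}{\sqrt{nt}}+\frac{p_a}{nt}\right)\le\frac2{\sqrt{nt}} .$$

*The deviation.* McDiarmid's inequality [10] states that if a function $f$ of $n$ independent variables changes by at most $c$ whenever one variable is changed, then $\Pr(|f-\mathbf Ef|>x)\le2e^{-2x^2/(nc^2)}$.

Changing one sample raises one empirical probability by $1/n$ and lowers another by $1/n$. All slopes of $\phi$ lie in $[-1,T]$, so we may take $c=(T+1)/n$. Since $(T+1)^2\le2e^T=2/t$,
$$\Pr\left(|\hat H_t-\mathbf E\hat H_t|>\frac z{\sqrt{nt}}\right)\le2e^{-z^2}.$$
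Together with the bias bound, this proves the proposition. ∎
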